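# Superlinear lower bounds for pivoting between neighbouring vertices in linear feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pivot sequences for linear feasibility problems that move between neighbouring vertices of the arrangement of the constraints and may violate any constraint on the way. For $n$ variables and $n-d$ equations, $O(nd)$ such pivots always suffice. We prove that $\Omega(n\log d)$ pivots can be necessary, provided that $d$ is large and $n\ge d^{C\log d}$ for an absolute constant $C$. The problems are nondegenerate, and the bound holds for every pivot rule. For a suitable choice of $d$ it becomes $\Omega(n\sqrt{\log n})$.

Under the same restrictions, the bound holds for the diameter of the cocircuit graph of a realizable oriented matroid of rank $d+1$ on $n$ elements. Hence this diameter has no linear upper bound.

**Keywords:** feasibility problem, pivot algorithms, hyperplane arrangement, cocircuit graph, diameter.

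**Mathematics Subject Classification 2020:** 90C05, 52C35, 52C40.

## 1 Introduction

Consider the *feasibility problem*

$$A\mathbf x=\mathbf b,\qquad \mathbf x\ge\mathbf 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, and put $d=n-m$. The hyperplanes $x_i=0$ form an arrangement in the $d$-dimensional solution space of the equations. Its vertices are the basic solutions.

Bilen, Csizmadia and Illés [6] adapted the monotonic build-up (MBU) simplex algorithm of Anstreicher and Terlaky [4] to (1). They interpret their method as a walk in this arrangement that never leaves a half-space once it has entered it. They also recall that a linear number of pivots is what one observes in practice.

Monotonicity ties such an algorithm to the diameter of polytopes. Santos [12] refuted the Hirsch bound, and a disproof of the polynomial Hirsch conjecture has been reported by OpenAI (see [7]). On the other hand, Fukuda and Terlaky [10] showed that linearly many admissible pivots always suffice. Their pivots, however, may jump over many hyperplanes at once. We ask whether a walk of linear length exists if it proceeds from vertex to neighbouring vertex but gives up monotonicity altogether.

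This is the diameter problem for the graph of an arrangement, or more generally for the cocircuit graph of an oriented matroid. An old conjecture asserts the bound $n-r+2$ for rank $r$ and $n$ elements. It holds in rank three [5], while the known general upper bounds are quadratic [1, 2, 9]. Adler, De Loera, Klee and Zhang [1] survey the problem. We know of no earlier superlinear lower bound. Polytopes of large diameter do not provide one, since the walk may leave the polytope.

We show that no linear bound exists. For large $d$ and $n\ge d^{C\log d}$ we construct a real arrangement of diameter $\Omega(n\log d)$ (Theorem 4.1). From it we obtain a nondegenerate problem (1) and a basis that is equally far from every feasible basis (Corollary 4.1).

The construction has two layers, each with $J=\Theta(\log d)$ scales. The first is a *device* that uses the same hyperplanes as obstacles on all its scales. A walk that meets the obstacles in the intended order needs $\Omega(J)$ steps per hyperplane, but the device alone cannot enforce this order. The second layer places many small devices along a line. A walk that breaks the order in one of them has to cross a much larger set of hyperplanes once more, and these penalties add up over the scales.

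The elementary obstacle is adapted from the four-dimensional configurations behind the prismatoids of Santos [12] and of Matschke, Santos and Weibel [11]. It is closest to the drums of Davies et al. [8], which combine a fine polygon with a few further constraints. Working over a non-Archimedean field is a known technique, used for example in [3]. The proofs below do not rely on results of these papers.

Section 2 fixes the notation. Section 3 describes and analyses the device. Section 4 builds the arrangement and proves the bounds, and Section 5 states what remains open.

## 2 Definitions and notations

Vectors are written in boldface. Primed symbols refer to the second of two systems that are built in the same way.

**Definition 2.1.** A pivot in a nondegenerate problem (1) is a *neighbour pivot* if no variable changes from positive to negative or from negative to positive.

**Definition 2.2.** An *arrangement* is a finite set of linear hyperplanes with intersection $\{\mathbf 0\}$ in a space of dimension $d+1$. The rays of the resulting fan are the *vertices* of its *graph*, and the two-dimensional cones are the *edges*.

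This graph is the cocircuit graph of the corresponding oriented matroid of rank $d+1$.

Let $\mathbb F$ be the field of quotients of finite sums $\sum r_it^{\alpha_i}$ with real $r_i,\alpha_i$, ordered by the signs for large $t$. The graph of an arrangement depends only on the signs of finitely many determinants. Hence an arrangement over $\mathbb F$ gives a real one with the same graph when a large number is substituted for $t$.

The *order* $\operatorname{ord}\xi$ is the growth exponent of $\xi\in\mathbb F$, with $\operatorname{ord}0=-\infty$. The order of a vector or polynomial is the largest order of its entries. An object of negative order is *small*. The *leading part* of $\mathbf v\ne\mathbf 0$ is the real vector $\lim_{t\to\infty}\mathbf v/\|\mathbf v\|_\infty$, and the *direction* of $\mathbf v$ is the line spanned by its leading part.

The *class* of $\xi\neq0$ is its order modulo $\mathbb Q$. Let $\mathbb F_0$ be the subfield with rational exponents. Elements of different classes are linearly independent over $\mathbb F_0$.

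We parametrize each edge of a path linearly over $\mathbb F$ and call the points of the path *moments*. The quantities that we follow are piecewise quotients of linear functions. They have finitely many monotone pieces and take all intermediate values. In particular, the leading part of a nonvanishing vector traces a continuous real curve. *Just before* or *just after* a moment means on the adjoining open piece, so near that the leading parts under discussion are unchanged. A hyperplane that contains the path just before or just after a moment contains it at that moment too.

## 3 The device

Fix integers $J\ge1$ and $w\ge6$, and put $N=369^J$. The device consists of two systems $Q,Q'$ of real affine forms in variables $\mathbf a,\mathbf a'$, each with $D\le JN$ coordinates. The number $D$ will not depend on $w$.

### 3.1 Construction

**The obstacle.** Start with the octagon $|y_1|\le30$, $|y_2|\le30$, $|y_1|+|y_2|\le50$. Cut off each corner by a *short side* lying within distance $1/2$ of that corner, and call the resulting polygon $Y$. The midpoints of the short sides divide its boundary into eight *arcs*. The two arcs meeting the first axis are *horizontal*, and the two meeting the second axis are *vertical*. Let

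$$\Pi=\{\mathbf v=(\mathbf y,\mathbf z)\in\mathbb R^4:\ \mathbf y\in Y,\ |z_1|+|y_1|\le31,\ |z_2|\le4\}.$$

Write its 22 inequalities as $\mathbf f_e\cdot\mathbf v\le1$, $e=1,\dots,22$. If $e$ is a short side, let $\mathbf g_e\cdot\mathbf v$ be a nonzero linear function of $\mathbf y$ that vanishes at its midpoint. Otherwise put $\mathbf g_e=\mathbf f_e$. Put $\mathbf h_e=-\mathbf f_e$. Now perturb all these vectors slightly and generically.

For each $e$ consider the following three forms in $(\sigma,\sigma_1,\mathbf v)\in\mathbb R^6$:

$$\sigma+e\sigma_1-\mathbf f_e\cdot\mathbf v,\qquad \sigma_1-\mathbf g_e\cdot\mathbf v,\qquad -\mathbf h_e\cdot\mathbf v. \tag{2}$$

A *family* consists of an initial segment of (2) for each $e$, some coordinates of $\mathbf v$, and one of the sets $\emptyset$, $\{\sigma_1\}$, $\{\sigma_1,\sigma\}$.

Every family of six forms is independent. Indeed, at least two of its members are not coordinates of $\mathbf v$, so its $(\sigma,\sigma_1)$-parts have rank two, and the $\mathbf v$-parts of (2) are generic. A family of five forms therefore defines a line, on which no further coordinate of $\mathbf v$ vanishes. Let $\Omega$ be the finite set consisting of the two axes of the plane and the directions of all nonzero $\mathbf y$-parts and $\mathbf z$-parts of these lines.

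**Strings.** A *string* is a copy of $[0,97]$ together with a monic cubic in $s$ whose other coefficients are affine functions of the variables. A string of depth $0$ starts with the cubic $s^3$.

A string of depth less than $J$ receives three *string variables*. We add to its cubic the quadratic that takes these values at $100,101,102$, and call the sum $P$. For a small $\eta>0$ we then select $17+16\cdot22=369$ disjoint subintervals.

- The 17 *buffers* $[6i,6i+1]$, $0\le i\le16$, carry the polynomial $P$.
- For $1\le i\le16$, *cluster* $i$ has centre $s_i=6i-3$, four new variables $\mathbf v_i=(\mathbf y_i,\mathbf z_i)$, and 22 *walls*. Wall $e$ consists of the points $s=s_i+\eta e+\eta^2\lambda$ with $0\le\lambda\le1$. It carries the polynomial

$$P(s)-(\mathbf f_e+\eta\lambda\,\mathbf g_e+\eta^2\lambda^2\,\mathbf h_e)\cdot\mathbf v_i. \tag{3}$$

Each buffer and wall is rescaled to $[0,97]$, and its polynomial is divided by its constant positive leading coefficient. This makes it a string of the next depth. A string of depth $J$ has $w$ equally spaced *nodes*. The values of its cubic at these nodes are forms of the system.

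We also regard a node as a point of every ancestor string. If the variables belonging to a buffer or wall, as a string, and to its descendants are zero, then the forms of its nodes are positive multiples of the values of the polynomial it carries.

Each of $Q,Q'$ consists of $2J$ such trees of strings. The device thus has $4JNw$ forms.

**The order of the variables.** Number the trees of each system from $1$ to $2J$, and number the strings of each depth in each tree. For $0\le j<J$, *slot* $(g,j,\nu)$ is assigned string $\nu$ of depth $j$ in tree $g$ of $Q$ and string $\nu$ of depth $j$ in tree $g+j$ of $Q'$. We keep the slots for which at least one of these strings exists, and order them lexicographically. A slot is *full* if both exist. At least $J\cdot369^j$ slots of depth $j$ are full.

Every slot has 34 consecutive *blocks* of coordinates. In $\mathbf a$, the first block holds the three string variables. In $\mathbf a'$, the last block does. Between them lie 16 *tests*, each made of two *test blocks* of size two. In test $i$ these hold

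$$(\mathbf y_i,\mathbf z_i)\ \text{ in }\mathbf a,\qquad (\mathbf z_i',\mathbf y_i')\ \text{ in }\mathbf a'.$$

Unassigned coordinates occur in no form. There are at most $3JN/368$ slots with 70 coordinates each, so $D\le JN$.

We read $\mathbf a$ from left to right and $\mathbf a'$ from right to left. The words *earlier* and *later*, when applied to coordinates, refer to these reading orders. In both systems the variables of a string are earlier than those of its descendants, and its string variables are earlier than its cluster variables.

**The constants.** Once the nodes of a system are fixed, choose $r<10^{-3}$ smaller than a quarter of the distance between any two nodes of any string. Then perturb the constant terms of the forms generically, by an amount that is sufficiently small in terms of $r$ and $\eta$. Genericity gives the following property.

(G) Set any collection of coordinates to zero. If some forms then have dependent linear parts, a linear combination of them is a nonzero constant.

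We associate a finite set $\Omega_Q$ with $Q$. Take a test block $k$ and set the later coordinates to zero. Suppose that the vanishing of some forms determines the remaining coordinates uniquely as affine functions of a subset of them. The expression obtained for block $k$ has coefficient vectors in $\mathbb R^2$, including a constant one. The set $\Omega_Q$ consists of the directions of all nonzero vectors that arise in this way.

Let $U_k$ be the identity if $k$ is not a test block. For the second block of a test, let it be the rotation by a small angle $\vartheta$. For the first block, let it be this rotation composed with the exchange of the two coordinates. We make the choices in the following order.

1. Choose an interval of small angles on which $U_k\Omega$ stays a positive distance from $\Omega$, for both kinds of test block.
2. Build $Q$ with $\eta$ small compared with that distance.
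3. Choose $\vartheta$ in the interval so that $U_k\Omega$ also misses $\Omega_Q$.
4. Build $Q'$ with its own, still smaller, value of $\eta$.

### 3.2 Regular motions

Suppose that along a part of a path in some arrangement we are given $\mathbf a,\mathbf a'\in\mathbb F^D$. Each is a linear vector function divided by a nonvanishing linear function. Suppose also that the forms of $Q,Q'$, multiplied by these denominators, define hyperplanes of the arrangement. We call this a *motion*. A form, or its node, is *tight* when it vanishes.

**Definition 3.1.** A motion is *regular* if each moment has a *current block* $k$, and both systems have sets of coordinates called *anchors*, with the properties below. The current block starts as the first block and ends as the last. It changes finitely often, each time by one, and at a switching moment the properties hold for both values. Coordinates in or earlier than the current block are *open*.

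(R1) Coordinates that are not open are small. The current blocks satisfy $\mathbf a^{(k)}=\xi U_k\mathbf a'^{(k)}$ for some nonzero $\xi\in\mathbb F$.

(R2) The anchors of a system are open and have distinct positive orders. Each has larger order than all earlier coordinates, with at most one exception in the two systems together. An exception is a coordinate of largest order in the current block, and it occurs only if neither current block is small.

(R3) Define the *defect* of $Q$ by
$$\delta=\#\text{open coordinates}-\#\text{tight forms}-\#\text{anchors},$$
and define $\delta'$ likewise. In a test block $\delta+\delta'\le3$. If neither current block is small, then $\delta+\delta'\le2$.

From now on we consider a regular motion while its current block is a test block of a fixed full slot. Unless a system is named, statements apply to both.

**Proposition 3.1.** *Let $\mathcal X$ be a set of coordinates whose real affine functions take $j$ different positive orders. There are at most $|\mathcal X|-j$ tight forms in which every coordinate outside $\mathcal X$ is absent or small. Moreover:*

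*a) $\delta\ge0$, and $\delta\ge2$ if the current block is small;*

*b) if $Q$ has defect $0$, the direction of its current block belongs to $\Omega_Q$;*

*c) no buffer or wall of the current string has more than three tight nodes.*

**Proof.** Restrict the forms to $\mathcal X$. Their values are small, so by (G) their linear parts are independent. Evaluate the real affine functions of $\mathcal X$ modulo small elements. The image has dimension at least $j+1$, and the restricted forms lie in the kernel. This proves the bound.

For a), let $\mathcal X$ consist of the open coordinates, omitting the current block if it is small.

If $\delta=0$, the restricted tight forms, the anchors and the constant $1$ form a basis of the affine functions of the open coordinates. Up to small terms, the current block is then an affine function of the anchors. It is not small, and the anchors have distinct positive orders. Its direction is therefore that of one coefficient vector, which proves b).

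For c), the linear parts of the forms of a buffer or wall span at most three dimensions on the open coordinates. □

By the *roots* we mean the three roots, on the Riemann sphere, of the leading part of the polynomial $P$ of the current string. A drop in degree gives roots at infinity. *Disc* $i$ is the open unit disc about $s_i$. Put

$$\delta_i=\#\text{open coordinates of }\mathbf v_i-\#\text{tight nodes of cluster }i-\#\{\text{anchors in }\mathbf v_i\text{ of order}\ne\operatorname{ord}P\}.$$

**Proposition 3.2.** *If disc $i$ contains $\rho\le1$ roots, then $\delta_i\ge-\rho$. Suppose in addition that $i$ is the current test. If the current block is small, then $\delta_i\ge2-\rho$. If $\delta_i=-\rho$, the direction of the current block is within $O(\eta)$ of $\Omega$.*

**Proof.** Put $\sigma=P(s_i)$ and $\sigma_1=\eta P'(s_i)$, where in this proof the prime denotes the derivative. By compactness, a cubic with at most one root in the disc has norm $O(|P(s_i)|+|P'(s_i)|)$. Hence $(\sigma,\sigma_1)$ has the order of $P$.

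Let $\boldsymbol\omega$ be the leading part of $(\sigma,\sigma_1,\mathbf v_i)$. Take the divided differences of (3) in $\lambda$ of orders $0,1,2$, and divide them by $1,\eta,\eta^2$. They equal the forms (2) up to $O(\eta)\|(\sigma,\sigma_1,\mathbf v_i)\|$. Thus $j$ tight nodes in wall $e$ make the first $j$ forms of (2) equal to $O(\eta)$ at $\boldsymbol\omega$.

Collect these forms, the coordinates of $\mathbf v_i$ that are not open, and the anchors counted in $\delta_i$. There are $4-\delta_i$ of them. We distinguish two cases.

a) $\operatorname{ord}\mathbf v_i\le\operatorname{ord}P$. All collected coordinates vanish at $\boldsymbol\omega$. If $\rho=0$, then $|\sigma_1|=O(\eta)|\sigma|$, and we add $\sigma_1$. The resulting family has $5-\delta_i-\rho$ members.

b) $\operatorname{ord}\mathbf v_i>\operatorname{ord}P$. At most one collected coordinate is nonzero at $\boldsymbol\omega$. We remove it and add $\sigma_1$ and $\sigma$. The resulting family has at least $5-\delta_i$ members.

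No family of six forms can be $O(\eta)$ at $\boldsymbol\omega$, so $\delta_i\ge-\rho$. If the current block is small, its two coordinates can be added to the family, which improves the bound by two.

If $\delta_i=-\rho$, the family has five members and $\boldsymbol\omega$ is within $O(\eta)$ of its line. If some coordinate of the current block is not in the family, it does not vanish on this line, and the claim follows. Otherwise both coordinates are anchors. Their orders differ, so the direction is an axis. □

Call a root *free* if it lies outside the discs, has modulus at most $1/r$, and has distance at least $r$ from $100,101,102$ and from all tight buffer nodes.

**Proposition 3.3.** *Let $i$ be the current test. Then $\delta\ge\delta_i$. If there are at least two free roots and disc $i$ contains $\rho$ roots, then $\delta\ge2+\rho+\delta_i$.*

**Proof.** Apply Proposition 3.1 to the forms outside cluster $i$ and the open coordinates outside $\mathbf v_i$. The order of each anchor not counted in $\delta_i$ is the order of one of these coordinates or of a coefficient of $P$. This gives $\delta\ge\delta_i$.

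For the second claim, let $\nu$ be the total number of tight buffer nodes, anchors among the string variables, and anchors of order $\operatorname{ord}P$ among the cluster variables. Apply Proposition 3.1 to the forms and coordinates outside the string. We get

$$\delta\ge3-\nu+\sum_{j=1}^{16}\delta_j .$$

We show that $\nu$ roots are neither free nor in a disc. Every tight buffer node has a root at distance less than $r$, because the constant terms were perturbed only slightly.

If $\nu$ counts any anchor, then $\operatorname{ord}P>0$. Since $P$ is monic, there is then a root at infinity. At most one of the counted anchors has order $\operatorname{ord}P$. Every other one is a string variable, and by (R2) it has the order of $P$ evaluated at the corresponding point among $100,101,102$. That point is therefore a root.

Finally, the discs together contain at most one root, so Proposition 3.2 applies to all clusters. The root count gives $3-\nu+\sum_{j\ne i}\delta_j\ge2+\rho$. □

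**Proposition 3.4.** *The system $Q'$ has at most one free root. The same holds for $Q$ whenever the current disc of $Q'$ contains no root.*

**Proof.** Suppose that one system has two free roots. By Propositions 3.2 and 3.3 its defect is at least two, and at least four if its current block is small. By (R3) and Proposition 3.1 a), neither current block is small. The two defects are therefore exactly $2$ and $0$. In the first system $\delta_i=-\rho$, so its current direction is within $O(\eta)$ of $\Omega$.

If that system is $Q'$, then the current direction of $Q$ lies in $\Omega_Q$. If it is $Q$, then $0=\delta'\ge\delta_i'\ge0$, so the current direction of $Q'$ is close to $\Omega$ as well. Both cases contradict (R1) and the choice of the constants. □

### 3.3 The cost of a regular motion

A *passage* through some consecutive blocks is a part of the motion that enters the first of them from the preceding block, stays within them, and ends on switching to the following block. A passage through a set of blocks contains a passage through every consecutive subset.

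**Proposition 3.5.** *Suppose that during a passage through test $i$ neither system has a root in disc $i$. Then, for some wall of one of the two clusters, every node is tight at some moment of the passage.*

**Proof.** Suppose that every wall has a node that is never tight, and let $\lambda^*$ denote its parameter. The value $\sigma=P(s_i)$ does not vanish. The vector $\mathbf v_i$ is small at one end of the passage, so there the forms of these nodes have the sign of $\sigma$. They keep this sign throughout. Hence $\mathbf v_i/\sigma$ always has a real limit $(\bar{\mathbf y},\bar{\mathbf z})$, which lies in $\Pi$ up to an arbitrarily small error. A tight node places this point on the corresponding facet, up to such an error.

Call a tight node a *$y$-label* if its wall belongs to a side of $Y$, and a *$z$-label* otherwise.

On a wall with a tight node, (3) divided by $\sigma$ is strictly convex in $\lambda$, because $\mathbf h_e$ is close to $-\mathbf f_e$. So the wall has at most two tight nodes, and they lie on the same side of $\lambda^*$. The first divided difference shows that this side determines the sign of $\mathbf g_e\cdot(\bar{\mathbf y},\bar{\mathbf z})$, up to an error $O(\eta)$. It also shows that two nodes of one wall are tight only near the midpoint of a short side.

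Consequently the $y$-labels determine an arc of $Y$ near which $\bar{\mathbf y}$ lies, and *this arc does not change as long as there is a $y$-label*.

Call a vector $(p_1,p_2)$ *horizontal* if $|p_2|<|p_1|/2$, and define *vertical* symmetrically. The definition of $\Pi$ gives the following facts.

1. There are at most two $y$-labels and at most four labels in all. A $y$-label implies $\bar{\mathbf y}\ne\mathbf 0$, and a $z$-label implies $\bar{\mathbf z}\ne\mathbf 0$.
2. If there is a $y$-label and $\bar{\mathbf y}$ is horizontal or vertical, the arc has the same type.
3. If the arc is horizontal or vertical and there are at least two $z$-labels, then $\bar{\mathbf z}$ has the opposite type. Indeed, on a horizontal arc $|y_1|\ge29.5$, which gives $|z_1|\le1.5$ and $|z_2|=4$. On a vertical arc $|y_1|\le20.5$, which gives $|z_1|\ge10.5$ and $|z_2|\le4$.
4. If there are four labels, then $|y_1|\ge29.5$ or $|y_1|\le20.5$, up to the small error. So $\bar{\mathbf z}$ is horizontal or vertical.

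In facts 3 and 4 the ratio of the coordinates is below $0.4$, so the type survives the rotation by $\vartheta$.

In the first block of the test $\bar{\mathbf z}=\mathbf 0$, and the *current vectors* are $\bar{\mathbf y}$ and $\bar{\mathbf z}'$. In the second block $\bar{\mathbf z}'=\mathbf 0$, and they are $\bar{\mathbf z}$ and $\bar{\mathbf y}'$. In both blocks the two clusters have six open coordinates together. By (R2), only the exceptional anchor can be among them. If both current vectors are nonzero, that anchor has the order of $P$ and is not counted in $\delta_i$. Thus (R3) and $\delta\ge\delta_i$ give

$$\text{at least three labels in total, and at least four if both current vectors are nonzero.} \tag{4}$$

At a switch between the two blocks there are no $z$-labels, so both systems have a $y$-label. Suppose that $Q'$ loses its last $y$-label just after a moment of the second block. Then $Q$ has at least three labels, so $\bar{\mathbf z}\ne\mathbf 0$. Since $\bar{\mathbf y}'\ne\mathbf 0$, it has four. Such a loss must occur, because $Q'$ has no label at the end of the passage.

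Hence there is a first moment $T_1$ at which $Q$ has two or more $z$-labels. Up to and including $T_1$, the system $Q'$ has a $y$-label whenever the second block is current. So does $Q$: otherwise, before $T_1$, it would have at most one label, a $z$-label, contrary to (4).

Let $T_0$ be the earliest moment such that $Q$ has a $y$-label throughout $[T_0,T_1]$. Just before $T_0$ the first block is current, $Q$ has no label, and $\bar{\mathbf y}\ne\mathbf 0$. By (4), $Q'$ has four labels there, and hence at $T_0$.

By facts 4 and 2 and by (R1), the arc of $Q$ on $[T_0,T_1]$ is horizontal or vertical. Say it is horizontal; in the other case exchange the two words below. At $T_1$ the vector $\bar{\mathbf z}$ is vertical. So $\bar{\mathbf y}'$ and the arc of $Q'$ are vertical.

Let $T_2\ge T_0$ be the earliest moment such that $Q'$ has a $y$-label throughout $[T_2,T_1]$. On this interval $Q'$ has at most one $z$-label. Otherwise the first block would be current and $\bar{\mathbf z}'$ would be horizontal. The exchange of coordinates in $U_k$ would then make $\bar{\mathbf y}$ vertical, although its arc is horizontal.

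In particular $T_2>T_0$. Just before $T_2$ the system $Q'$ has no $y$-label, so the first block is current. There $Q'$ has at most one label, a $z$-label, while $Q$ has one or two $y$-labels and no others. This contradicts (4). □

**Theorem 3.1.** *A regular motion contains at least $J^2Nw/(6\cdot369)$ vertices at which a form of the device becomes tight.*

**Proof.** Consider a passage through the 32 test blocks of a full slot. We claim that all nodes of some buffer or wall of its two strings are tight at some time during this passage. Suppose not, and fix in every buffer a node that is never tight.

Consider a time interval in which a system has at most one free root, and follow its three roots continuously. Nonreal free roots come in conjugate pairs, so every free root is real. To travel from one disc to another, a root must therefore pass one of the fixed buffer nodes $s^*$.

Within distance $2r$ of $s^*$ every root is free. The travelling root is thus real, simple and alone there. Its move between $s^*-r$ and $s^*+r$ would change the sign of the form of $s^*$, which is impossible. Hence at most three discs are visited by roots during the interval.

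By Proposition 3.4 this applies to $Q'$ during the whole passage. Among the 16 tests there are then four consecutive ones whose discs in $Q'$ are never visited. During a passage through these four tests the argument applies to $Q$ as well. One of the four therefore satisfies the assumption of Proposition 3.5, which gives a contradiction. The claim follows.

For a slot of depth $j$, the buffer or wall in question has $w\,369^{J-j-1}\ge6$ nodes. At most three are tight at any moment. So new nodes of it become tight at no fewer than $w\,369^{J-j-1}/6$ vertices. Passages belonging to different slots are disjoint. Summing over at least $J\cdot369^j$ full slots for each $j<J$ proves the theorem. □

## 4 The arrangement

Let $d$ be large, and let $J$ be the largest integer with $4J^2N^2(96J^2+1)\le d$. Then $J=\Theta(\log d)$. Put $H=96J^2$ and $M=3dH$.

### 4.1 Units and probes

A *cell* is an interval of length one centred at an integer, and we identify it with its centre. A *unit* of height $0$, or *leaf*, is a single cell. A unit of height $j\ge1$ consists, from left to right, of

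$$\text{cable 1},\quad S',\quad \text{cable 2},\quad E',\quad \text{a gap},\quad E,\quad \text{cable 3},\quad S,\quad \text{cable 4}.$$

Here $S',E',E,S$ are cells, the gap consists of empty cells, and each *cable* is a row of $M$ units of height $j-1$. These $4M$ units are the *children*.

Take one unit of height $J$ and add an *end cell* on each side. It has $\Lambda=(4M)^J$ leaves. Let $G\le\Lambda$ be the number of units of positive height, and put $K=d+DG$. In each unit choose the distance $\ell=E-E'$ to be $100K$ times the number of its cells outside its own gap.

Every unit of positive height has a *threshold* $\theta\in\{4D^2i:1\le i\le H\}$ and the *reserved interval* $[\theta-D,\theta+3D^2]$. Along each cable the thresholds run cyclically through the $H$ values. Different reserved intervals are disjoint, and all lie strictly between $0$ and $d$.

A *probe* at cell $p$ is a linear form on $\mathbb F^{K+1}$ of the shape

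$$\pi(\mathbf c)=\sum_{i=0}^K\pm\,t^{-ip+\varepsilon_{\pi,i}}\,c_i .$$

We choose all numbers $\varepsilon_{\pi,i}\in(0,0.1)$ so that they and $1$ are linearly independent over $\mathbb Q$. A probe is *exposed* at $\mathbf c$ if its value has the same order as its largest term.

Let $q$ be a power of two with $q>K$ and $q\ge24J^2N$. Put $w_0=\lfloor q/(4J^2N)\rfloor$.

Every leaf carries $q$ probes, whose signs form the first $K+1$ columns of a Hadamard matrix of order $q$. Each end cell carries $d$ *end probes*, and any number of further probes may be placed there. All these are called *single probes*.

A unit of height $j\ge1$ carries a device with $w=w_0(4M)^j$. It also carries $2D+2$ probes, called its *ports*: $\pi_0$ at $S$, $\pi_0'$ at $S'$, $\pi_1,\dots,\pi_D$ at $E$, and $\pi_1',\dots,\pi_D'$ at $E'$. The variables of the device are

$$a_i=t^{i\ell}\,\pi_i/\pi_0,\qquad a_i'=t^{(D+1-i)\ell}\,\pi_i'/\pi_0' .$$

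Let $\beta$ be $D$ times the number of gaps to the right of $E$. For every block $k$ we impose the linear equations

$$\pi_0\,\mathbf a^{(k)}=t^{-(\beta+\theta+4Dk)\ell}\,U_k\,\pi_0'\,\mathbf a'^{(k)} . \tag{5}$$

Let $V$ be the solution space of all $DG$ equations. Our arrangement lies in $V$. Its hyperplanes are given by the single probes and by the forms of all devices, multiplied by $\pi_0$ or $\pi_0'$. The equations and hyperplanes of a device are linear relations among its ports with coefficients in $\mathbb F_0$.

For $\mathbf c\ne\mathbf 0$ put $\varphi(p)=\max_i(\operatorname{ord}c_i-ip)$. Let the *index* $\mu(p)$ be the largest maximizing $i$. It is nonincreasing in $p$. In a probe at $p$, the terms of largest order have indices between $\mu(p+\frac12)$ and $\mu(p-\frac12)$.

**Proposition 4.1.** *Take $\mathbf c\ne\mathbf 0$ and $j\ge1$ probes. Consider the values of those that are exposed, together with the coordinates $c_i$ that give a term of largest order in one of the $j$ probes. These elements belong to at least $j+1$ classes.*

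**Proof.** We form a graph on these classes with one edge for each probe $\pi$. If $\pi$ is exposed, join its class to that of a coordinate $c_i$ giving a largest term. The two classes differ by $\varepsilon_{\pi,i}$. Otherwise $\pi$ has two terms of largest order, say with indices $i$ and $i'$. Join the classes of $c_i$ and $c_{i'}$, which differ by $\varepsilon_{\pi,i'}-\varepsilon_{\pi,i}$.

A loop or a cycle would give a nontrivial rational relation among the numbers $\varepsilon_{\pi,i}$ and $1$. Hence the graph is a forest with $j$ edges. □

**Proposition 4.2.** *Let $\mathbf 0\ne\mathbf c\in V$.*

*a) Across the cells from $E'$ to $E$ of any unit, the index drops by at least $D$. Across a cell in which $j$ probes vanish, it drops by at least $j$.*

*b) Let $L\subseteq V$ be the intersection of a set $\mathcal H$ of hyperplanes containing $\mathbf c$, and let $j$ further single probes vanish at $\mathbf c$. For a device, let $Z$ be the space of port vectors that satisfy (5) and its hyperplanes in $\mathcal H$. Let $\kappa$ be the number of classes among its exposed ports. Then $\kappa\le\dim Z$, and*

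$$\dim L\ge1+j+\sum_{\text{devices}}(\dim Z-\kappa).$$

**Proof.** The entries of a vector in a $z$-dimensional space defined over $\mathbb F_0$ are $\mathbb F_0$-combinations of $z$ of them. They therefore have at most $z$ classes. In particular $\kappa\le\dim Z$.

a) By (5), the $2D$ ports at $E'$ and $E$ have at most $D$ classes. By Proposition 4.1, at least $D+1$ coordinates give largest terms in these ports. Likewise, $j$ vanishing probes need $j+1$ such coordinates.

b) Let $z$ be the number of all ports plus the number of single probes in $\mathcal H$. Counting equations gives $\dim L\ge K+1-z+\sum\dim Z$. Proposition 4.1 gives $K+1+\sum\kappa\ge z+j+1$. Adding the two inequalities proves the claim. □

At a half-integer $p$ that does not lie between the cells $E'$ and $E$ of a unit, define the *level*

$$F(p)=\mu(p)-D\cdot\#\{\text{gaps to the right of }p\}.$$

By part a), $F$ is nonincreasing and takes values in $\{0,\dots,d\}$.

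We have $\dim V=d+1$. If the dimension were larger, some nonzero point of $V$ would have its last $d+1$ coordinates zero, and its index could not drop by $DG$ in total.

In the same way, the $d$ left end probes define a line in $V$, since a point on them must have $c_K\ne0$. The same holds for the right end probes, and the two lines are different. Choose vertices $\mathbf c^-$ and $\mathbf c^+$ on these lines. Between the end cells, the level is identically $0$ at $\mathbf c^-$ and identically $d$ at $\mathbf c^+$.

Part b) has two consequences for a path in the graph. Since $\dim L\le2$ for the hyperplanes containing the current point, every device satisfies

$$\dim Z\le\kappa+1. \tag{6}$$

Next, take a vertex of the path and let $\mathcal H$ consist of the hyperplanes containing the incoming edge. Every device that has a new tight form at this vertex satisfies $\kappa\le\dim Z-1$. Hence:

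(A) The hyperplanes newly met at a vertex consist of one single probe, or all belong to one device.

### 4.2 The length of a path

The *clock* of a unit is $\tau=(\varphi(E')-\varphi(E))/\ell-\beta$. It is the mean of $\mu-\beta$ between $E'$ and $E$, so

$$F(E+\tfrac12)\le\tau\le F(E'-\tfrac12)+D. \tag{7}$$

The difference $\varphi(E')-\varphi(E)$ is the order of the quotient of $\max_i|c_i|t^{-iE'}$ and $\max_i|c_i|t^{-iE}$. When we cut a path at a value of the clock, we cut where this quotient equals the corresponding power of $t$.

**Proposition 4.3.** *Suppose that along a part of a path the clock of a unit runs from $\theta$ to $\theta+3D^2$. Suppose also that the index never drops across $S$ or $S'$ on this part. Then the part contains a regular motion of the device.*

**Proof.** The ports $\pi_0,\pi_0'$ have unique largest terms, so they are exposed and nonzero. The function $\varphi$ varies by at most $\ell/100$ between $E$ and $S$, and between $S'$ and $E'$. Therefore

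$$\operatorname{ord}a_i\le(i+0.1)\ell,\qquad\text{and}\qquad \operatorname{ord}a_i\ge(i-0.1)\ell\ \text{ if }\pi_i\text{ is exposed}. \tag{8}$$

The same holds for $a_i'$ with $D+1-i$ in place of $i$. By (5), $\mathbf a^{(k)}=\xi U_k\mathbf a'^{(k)}$, where $\operatorname{ord}\xi$ is within $0.1\ell$ of $(\tau-\theta-4Dk)\ell$.

Let block $k$ be current while the clock is between $\theta+4Dk-2D$ and $\theta+4Dk+2D$. There are at most $D/2$ blocks, so some stretch of the given part runs through all of them. Property (R1) follows from (8).

Take as anchors the coordinates whose ports are exposed, and let $e$ be their total number in the two systems. We add one exceptional anchor in the following case: neither current block is small, and in some system the current block has a positive order different from the orders of its anchors. We then choose one such system and a coordinate of largest order in its current block. Property (R2) follows from (8).

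Let $z$ be the number of tight forms of the device. Then $\dim Z\ge D+2-z$, so (6) gives $z\ge D+1-\kappa$. In a test block the two systems have $D+2$ open coordinates together. Since $\kappa\le e+2$, we get

$$\delta+\delta'\le\kappa+1-e\le3 .$$

Suppose that neither current block is small. If there is an exceptional anchor, it lowers the bound to two. Otherwise the largest coordinate of $\pi_0\mathbf a^{(k)}$ has the class of an exposed unprimed port, and that of $\pi_0'\mathbf a'^{(k)}$ has the class of an exposed primed port. These classes agree by (5). Hence $\kappa\le e+1$, and the bound is again two. This proves (R3). □

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. For all $d\ge C$ and $n\ge d^{C\log d}$, there is an arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$ whose graph has diameter at least $c\,n\log d$.*

**Proof.** We have $\Lambda,K\le d^{O(\log d)}$. So for large $C$ we can choose an admissible $q$ with $n/6<q\Lambda\le n/3$. A device of height $j$ has at most $q(4M)^j/J$ forms, and all devices together have at most $q\Lambda$. We add single probes in an end cell until there are $n$ hyperplanes.

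Fix a path from $\mathbf c^-$ to $\mathbf c^+$. A unit is *quiet* at a moment if the level is the same at its two ends. We assign to units certain moments, called *marks*, starting from the top unit, whose marks are the two ends of the path.

A unit is *good* if its parent, when it has one, is good, and if at each of its marks it is quiet with a level outside its reserved interval. For a leaf only quietness is required. The top unit is good. We shall maintain that consecutive marks of a good unit have different levels.

Take a good unit of height $j\ge1$. Its first level is $0$ and its last is $d$. So it has consecutive marks with levels $F_1<\theta-D$ and $F_2>\theta+3D^2$. By (7), between these marks there is a part of the path on which the clock runs from $\theta$ to $\theta+3D^2$ and stays in this range. There are two cases.

a) *On this part the index never drops across $S$ or $S'$.* We call the unit *paid*. By Proposition 4.3 and Theorem 3.1, its device accounts for at least

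$$\frac{J^2Nw_0(4M)^j}{6\cdot369}\ge\frac{q(4M)^j}{18000}$$

vertices of the path. This is $q/18000$ for each leaf below the unit. The children inherit its marks.

b) *At some moment $T$ of this part the index drops across $S$ or $S'$.* In the first case, every level in cable 3 exceeds every level in cable 4. Hence one of these two cables does not take the level $F_1$. By (7), all levels in both are below $F_2$. In the second case, one of the cables 1 and 2 does not take the level $F_2$, and all levels in both exceed $F_1$.

In either case we *select* a cable in which all levels at $T$ differ from both $F_1$ and $F_2$. All children inherit the marks of the unit, and those in the selected cable receive $T$ as an additional mark.

We next show that few children fail to be good. Fix a cable and a moment. Since $F$ is monotone, at most $d$ of its units are not quiet. The others form at most $d+1$ runs of constant level. The thresholds are cyclic, so at most $M/H+d+1$ of these units have their level in their reserved interval. In all, at most $2M/H$ units are affected.

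A unit has at most $J+2$ marks. A uniformly random leaf therefore fails to be good with probability at most $2J(J+2)/H\le1/16$.

Now consider a good leaf. At each mark, the signs of its $q$ probes form a column of the Hadamard matrix or its negative. Consecutive marks give different columns, so $q/2$ of these probes change sign between them. Every additional mark thus accounts for $q/2$ vertices. By (A), no vertex is counted twice among all the leaves and paid units.

Let $X$ and $X^*$ be the expected numbers of paid and of unpaid good ancestors of a random leaf. Then $X+X^*\ge15J/16$. Below an unpaid good unit, the leaf lies in the selected cable with probability $1/4$. So the expected number of additional marks, counted only for good leaves, is at least $X^*/4-J/16$.

If $X\ge J/2$, the paid units give at least $q\Lambda J/36000$ vertices. Otherwise $X^*\ge7J/16$, and the leaves give at least $3q\Lambda J/128$. In both cases the path has at least $nJ/216000$ edges.

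Since $J=\Theta(\log d)$, substituting a large real number for $t$ completes the proof. □

**Corollary 4.1.** *There are absolute constants $c,C>0$ with the following property. For all $d\ge C$ and $n\ge d^{C\log d}$, there is a feasible nondegenerate problem (1) with $m=n-d$ and a basis $B$ such that every sequence of neighbour pivots from $B$ to a feasible basis has length at least $c\,n\log d$.*

*For an arbitrary pivot sequence from $B$ to a feasible basis, the same bound holds for the number of pivots plus the number of changes of variables between positive and negative values.*

**Proof.** Take the arrangement constructed above with $n-d$ hyperplanes. Intersect it with an affine hyperplane that meets the rays $\mathbf c^-$ and $\mathbf c^+$. Orient all forms so that they are nonnegative at $\mathbf c^+$, and add the opposite inequalities for the $d$ right end probes. The slack variables define a problem (1) whose only feasible point corresponds to $\mathbf c^+$.

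Relax all inequalities by sufficiently small generic amounts. The problem becomes nondegenerate and stays feasible. Every basic solution is close to a vertex of the original arrangement, and every feasible one is close to $\mathbf c^+$.

A neighbour pivot corresponds to equal or adjacent vertices. Indeed, an intermediate vertex would lie on a hyperplane that strictly separates the two ends, also after the relaxation. Choosing $B$ with its basic solution close to $\mathbf c^-$ proves the first claim.

A pivot in which $j$ variables change between positive and negative values can be replaced by $j+1$ neighbour pivots along the same line. This proves the second claim. □

## 5 Conclusion

Dropping the monotonicity of the MBU algorithm reduces the length of a shortest walk to $O(nd)$, but it does not make it linear. Choosing $\log d$ proportional to $\sqrt{\log n}$ in Theorem 4.1 and Corollary 4.1 gives the lower bound $\Omega(n\sqrt{\log n})$. It holds both for neighbour pivots and for the diameter of realizable oriented matroids. In particular, the conjectured bound $n-r+2$ cannot be rescued by any constant factor.

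The true order of the diameter remains open, since there is a wide gap between $n\log d$ and $nd$. Our construction needs $n$ to be much larger than $d$, so it says nothing about the case $n=O(d)$. It also uses numbers of very different sizes, and we claim no bound in terms of the bit length of the data.
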